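# How much feedback does it take to change the meaning of noise?

Claude

*Autonomous unpublished manuscript*

**Two quantum channels can be ranked one way without classical feedback and the opposite way with unlimited feedback. Nema, Maity, Strelchuk and Elkouss showed this for qubit channels that either deliver their input or apply the complement of a dephasing channel. We ask what happens in between, when forward classical communication is free but feedback is limited to $f$ bits per channel use. For the $d$-dimensional version of these channels, which includes the erasure channel, we determine the quantum and private capacities at every $f$ to within $\log_2 6$ bits, independently of $d$ and against all adaptive protocols. The leading term is given by the binary rate–distortion function. In the limit of large dimension, a reversal of ranking therefore occurs at a single, explicit feedback rate. For the erasure channel in any dimension, the two-way capacity is reached if and only if $f$ is at least the entropy of the erasure flag. For the original qubit channels less feedback can suffice, and we find the exact minimum for the quantum capacity when the feedback depends only on the noise.**

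## Introduction

Classical feedback raises the quantum capacity of the qubit erasure channel from $\max\{0,1-2\lambda\}$ to $1-\lambda$ [1]. Nema *et al.* [2] showed that feedback can also change which of two channels is the noisier. They gave families along which the one-way capacities rise while the two-way capacities fall.

Their two settings are the ends of a continuous scale, since the receiver may be allowed any number of bits per channel use. Where on this scale does the ranking change? And how much must the receiver say to obtain the two-way capacity? The protocol of Ref. [2] reports every noisy position, and it is not obvious that this is necessary.

Limited public discussion is a standard topic in classical key agreement [3]. For the quantum erasure channel, earlier work counts forward resources [4] or restricts the direction of free communication [5]. We know of no determination of its capacity as a function of the feedback rate.

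The closest results are the exponential strong converses of Kondra *et al.* [6], Wilde [7], and Cheng, Hirche and Tomamichel [8]. A sender can guess $nf$ feedback bits with probability $2^{-nf}$, so these theorems limit the value of feedback. But even the exact exponent does not give the trade-off. At erasure probability $1/2$, one-way codes of rate $(1-2D)\log d$ succeed with probability about $2^{-n(1-h(D))}$, where $h$ is the binary entropy. We show that, for large $d$, feedback at rate $1-h(D)$ buys only half that rate.

Our converse builds on the overlap bounds and signed averaging of Refs. [6, 7]. It applies them to erasure patterns of a fixed size, through an operator form of Kleitman's diameter theorem [9] that has the optimal exponent. Separate arguments give exact thresholds in fixed dimension.

## Results

Logarithms are binary and $x_+=\max\{x,0\}$. For $d\ge2$, $0<\lambda<1$ and $0<c\le1$, let

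$$
\mathcal N(\rho)=(1-\lambda)\rho\;\oplus\;\lambda\sum_{x=0}^{d-1}\langle x|\rho|x\rangle\,|\varphi_x\rangle\langle\varphi_x|,\qquad |\varphi_x\rangle=\sqrt c\,|{\perp}\rangle+\sqrt{1-c}\,|x\rangle , \tag{1}
$$

where $|{\perp}\rangle$ is orthogonal to every $|x\rangle$. For $d=2$ and $c=|1-2p|$ this is the channel $\mathcal N_{\lambda,p}$ of Ref. [2], up to an output isometry. For $c=1$ it is the erasure channel. Both two-way capacities equal $(1-\lambda)\log d$, by the teleportation and relative entropy argument of Refs. [2, 10], which applies in every dimension.

Let $Q_f$ and $P_f$ be the optimal rates of entanglement and secret key generation when Alice's public messages are free and Bob's total at most $nf+o(n)$ bits over $n$ channel uses. Any number of rounds is allowed, and Bob's messages may come from arbitrary measurements.

**The trade-off.** Put

$$
g=1-\lambda,\qquad b=\lambda c,\qquad \nu=g+b,\qquad f_*=\nu\,h(b/\nu).
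$$

Define $D(f)\in[0,1/2]$ and $q(f)$ by

$$
\nu\,h(D(f))=(f_*-f)_+,\qquad q(f)=g-\nu D(f). \tag{2}
$$

Thus $D(f)$ is the least Hamming distortion with which a bit of bias $b/\nu$ can be described at rate $f/\nu$. The function $q$ increases strictly from $(g-b)_+$ at $f=0$ to $g$ at $f=f_*$.

**Theorem 1.** *For every channel (1) and every $f\ge0$,*

$$
q(f)\log d\;\le\;Q_f\;\le\;P_f\;\le\;q(f)\log d+\log 6 .
$$

The upper bound is informative only for large $d$. It shows that $Q_f/\log d$ and $P_f/\log d$ converge to $q(f)$, uniformly in all parameters.

**Where the ranking changes.** Suppose that, to leading order, channel 1 is better with unlimited feedback and channel 2 is better without it.

**Corollary 2.** *If $g_1>g_2$ and $(g_1-b_1)_+<g_2-b_2$, there is a unique $f_c>0$ with $q_1(f)<q_2(f)$ for $f<f_c$ and $q_1(f)>q_2(f)$ for $f>f_c$. For each fixed $f\ne f_c$ and all sufficiently large $d$, both $Q_f$ and $P_f$ rank the channels in this way.*

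The ends of the first family in Ref. [2] have $(\lambda,c)=(1/4,1)$ and $(5/16,1/2)$. Their high-dimensional versions exchange places at $f_c\approx0.29$.

**The price of the two-way capacity.** For the erasure channel, the end of the curve is exact in every dimension.

**Theorem 3.** *Let $c=1$ and $0\le\varepsilon\le1/8$. If $P_f\ge(1-\lambda-\varepsilon)\log d$, then*

$$
f\ge h(\lambda)-h(4\varepsilon)-\varepsilon\log d .
$$

*In particular, each of $Q_f$ and $P_f$ equals $(1-\lambda)\log d$ if and only if $f\ge h(\lambda)$.*

For fixed $d$ and $f\uparrow h(\lambda)$, the shortfall from the two-way capacity therefore lies between $(\tfrac14-o(1))D(f)\log d$ and $D(f)\log d$.

**Feedback about the noise alone.** For the erasure channel, call feedback *noise-only* if Bob computes it from the erasure flags and the public transcript. For $\mathcal N_{\lambda,p}$, write $|\varphi_x\rangle=\sqrt{1-p}\,|0\rangle+(-1)^x\sqrt p\,|1\rangle$. This basis records whether the environment's qubit suffered a phase flip, and noise-only feedback may also use measurements of the noisy outputs that are diagonal in it. Bob's final decoding is unrestricted. We denote the resulting capacities by $Q_f^\circ$ and $P_f^\circ$.

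**Theorem 4.** *For the erasure channel in any dimension, $Q_f^\circ=P_f^\circ=q(f)\log d$. With unrestricted feedback, $Q_f>q(f)\log d$ whenever $0<f<h(\lambda)$.*

So the additive term in Theorem 1 cannot simply be removed. Our last result concerns the original qubit channels, and $\mathrm{kl}$ denotes the binary relative entropy.

**Theorem 5.** *For $\mathcal N_{\lambda,p}$ with $0<\lambda<1$ and $0<p<1/2$, we have $Q_f^\circ=1-\lambda$ if and only if*

$$
f\;\ge\;\max_{0<r<1/2}\Big\{h(\lambda)-\lambda\,\mathrm{kl}(p\|r)+(1-\lambda)\log\big(1-2\sqrt{r(1-r)}\big)\Big\}. \tag{3}
$$

At $(\lambda,p)=(5/16,1/4)$, reporting the noisy positions costs about $0.90$ bits per use, whereas (3) is about $0.41$.

## Discussion

For the channels (1), the dependence of noise on context becomes a problem of lossy compression. Bob tells Alice approximately which uses to keep. Each lost qudit that she keeps, and each delivered qudit that she drops, costs $\log d$ ebits. Theorem 1 shows that no use of interaction or of Bob's quantum outputs improves on this by more than a constant. The protocols below use only Choi states, so the results also hold for the distillable entanglement and key of those states.

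Two questions remain open. We have not found the exact unrestricted curve in any fixed dimension, and Corollary 2 does not locate the reversal for qubits. We also do not know whether unrestricted feedback can beat (3). For the erasure channel, Theorems 3 and 4 show that measuring the delivered systems helps at every intermediate rate, yet does not lower the price of the two-way capacity.

## Methods

**Protocols.** The parties start with no shared entanglement or key, and follow a fixed schedule of messages with fixed alphabets. The transcript is $t=(m,s)$, where Bob's part $m$ takes $N_{\rm fb}\le2^{nf+o(n)}$ values. Eve holds the transcript and the channel environments. The fidelity $F$ with an ideal key of size $M$, or with a maximally entangled state of rank $M$, must tend to one. Measuring the latter gives a key, so $Q_f\le P_f$.

Purify all local operations. Alice's actions depend on Bob only through $m$. Run with $m$ fixed, they produce $s$ with some probability $a_t$, together with a unit vector $\psi_t$ on her key register $K_A$, a shield $A'$ and the channel inputs $A_1\cdots A_n$.

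Bob's actions for transcript $t$ and key value $\kappa$ compose to an operator $L_{t,\kappa}$ from the channel outputs to his shield $B'$. Put $\Lambda_t=\sum_\kappa L_{t,\kappa}^\dagger L_{t,\kappa}\le1$. If $V$ is the channel isometry, the branch $(t,\kappa)$ of the final state is $\sqrt{a_t}\,L_{t,\kappa}V^{\otimes n}\psi_t$. Moreover,

$$
\sum_t a_t=N_{\rm fb},\qquad \sum_t a_t\Lambda_t=1 . \tag{4}
$$

The second identity holds because $a_t\operatorname{Tr}(\Lambda_t\beta)$ is the law of the transcript when Bob's outputs are replaced by an arbitrary fixed state $\beta$.

Formally, a protocol is noise-only if $\Lambda_t=\sum_z\Lambda_t(z)\Pi_z$, where $\Pi_z$ projects onto a given noise record $z$: the flags and, for $\mathcal N_{\lambda,p}$, the phase-flip bits. Then $\Pr(t|z)=a_t\Lambda_t(z)\le a_t$, so (4) gives

$$
I(Z^n;T)\le\log N_{\rm fb}. \tag{5}
$$

**Proof sketch of Theorem 1.** Bob can measure whether each input was delivered, copied to both him and Eve, or lost. Copied inputs are harmless, so he compresses only the distinction between the other two cases.

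For the converse, take the erasure channel and a key rate above $(g-\delta)\log d$. The tests certifying success on two typical sets of delivered positions are nearly orthogonal if those sets differ in more than $2\delta n$ places. One input state can therefore serve only about $2^{nh(\delta)}$ sets, and the feedback must make up the rest of the $2^{nh(\lambda)}$ typical sets. Complete proofs are in the Supplemental Information.

## References

1. C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997).
2. A. Nema, A. G. Maity, S. Strelchuk and D. Elkouss, arXiv:2305.00680.
3. I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory **46**, 344 (2000).
4. M. M. Wilde and M.-H. Hsieh, arXiv:1004.0458.
5. D. Leung, J. Lim and P. Shor, arXiv:0710.5943.
6. T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, arXiv:2608.01308.
7. M. M. Wilde, arXiv:2609.32515.
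8. H.-C. Cheng, C. Hirche and M. Tomamichel, arXiv:2609.38144.
9. D. J. Kleitman, J. Combin. Theory **1**, 209 (1966).
10. S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, arXiv:1510.08863.
11. M. M. Wilde, M. Tomamichel and M. Berta, arXiv:1602.08898.
12. J. Alman, T. M. Chan and R. Williams, *Polynomial representations of threshold functions and algorithmic applications*, FOCS (2016).
13. R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues* (Springer, 2010), §9.5.
14. P. Cuff, IEEE Trans. Inf. Theory **59**, 7071 (2013).
15. I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).
16. E. Martinian, G. W. Wornell and R. Zamir, IEEE Trans. Inf. Theory **54**, 4638 (2008).
17. K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

# Supplemental Information

## A. Key tests

A *key test on a system $X$* is an operator

$$
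W=M^{-1/2}\sum_{\kappa=1}^M\langle\kappa|_{K_A}\otimes U_\kappa L_\kappa ,
$$

where $L_\kappa:X\to B'$, $\Lambda=\sum_\kappa L_\kappa^\dagger L_\kappa\le1$, and the $U_\kappa$ are unitaries on $A'B'$. It acts as the identity on all other systems. This is the usual privacy test [11] composed with a decoder. Cauchy–Schwarz and the formula $WW^\dagger=M^{-1}\sum_\kappa U_\kappa L_\kappa L_\kappa^\dagger U_\kappa^\dagger$ give

$$
\|Wv\|\le\|\Lambda^{1/2}v\|,\qquad \|W\|^2\le\operatorname{Tr}\Lambda/M . \tag{6}
$$

Every key protocol has tests $W_t$, built from its operators $L_{t,\kappa}$, such that

$$
F\le\sum_t a_t\|W_tV^{\otimes n}\psi_t\|^2 . \tag{7}
$$

Indeed, Eve's ideal state may be taken block diagonal in $t$. Let $\omega_t$ purify its blocks, enlarging the shields if needed, so that $\sum_t\|\omega_t\|^2=1$. Uhlmann's theorem for each pair $(t,\kappa)$ supplies unitaries with $\sqrt F=\sum_t\sqrt{a_t}\langle\omega_t|W_tV^{\otimes n}\psi_t\rangle$. Cauchy–Schwarz gives (7).

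The next bound is Wilde's [7], extending Ref. [6]. We prove it in the form needed here.

**Lemma 6.** *Key tests $W$ on $A_S$ and $W'$ on $A_{S'}$ satisfy $\|WW'^\dagger\|\le d^{|S\cap S'|}/M$.*

*Proof.* Expand $L_\kappa=\sum_yL_{\kappa y}\otimes\langle y|$ in a basis of $A_{S\cap S'}$, and likewise $L'_\kappa$. Regard the two output shields as separate systems. Commuting operators on different systems gives

$$
WW'^\dagger=\frac1M\sum_{\kappa,y}L'^\dagger_{\kappa y}\,\big(U_\kappa U'^\dagger_\kappa\big)\,L_{\kappa y}.
$$

The middle factors are unitary. Also $\sum_{\kappa,y}L_{\kappa y}^\dagger L_{\kappa y}=\operatorname{Tr}_{A_{S\cap S'}}\Lambda\le d^{|S\cap S'|}$, and likewise for $L'$. The operator Cauchy–Schwarz inequality finishes the proof. ∎

## B. An operator diameter bound

**Lemma 7.** *Let $\Pi_S$ be projectors indexed by the $k$-subsets of an $N$-set, and let $r$ be an integer with $0\le2r<N$. Suppose $\|\Pi_S\Pi_{S'}\|\le\eta$ whenever $|S\setminus S'|>r$. Then*

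$$
\Big\|\sum_S\Pi_S\Big\|\le\Theta\,(1+2^{N+1}\eta),\qquad \Theta=2N\,2^{Nh(r/N)} .
$$

We use the signed averaging of Ref. [6] with a discrete Chebyshev polynomial. These polynomials were used to approximate Boolean threshold functions in Ref. [12].

*Proof.* Put $\ell=N-1-2r$ and $R(x)={}_3F_2(-\ell,\ell+1,-x;1,1-N;1)$, a polynomial of degree $\ell$. The Chu–Vandermonde identity and the Hahn orthogonality relation [13] give

$$
R(-1)=\Omega,\qquad \sum_{x=0}^{N-1}R(x)^2=\frac{N\Omega}{2\ell+1},\qquad \Omega=\frac{(N+\ell)!\,(N-1-\ell)!}{N!\,(N-1)!}.
$$

We have

$$
\Omega=\binom{2N-1}{N}\Big/\binom{2N-1}{2r}\ge\frac{4^N}{4N}\,2^{-2Nh(r/N)} .
$$

Hence $u(j)=R(j-1)/\Omega$ satisfies $u(0)=1$ and $|u(j)|\le\sqrt{N/\Omega}\le2^{-N}\Theta$ for $1\le j\le N$.

Identify sets with vectors in $\{0,1\}^N$, and write $u(|x|)=\sum_{|y|\le\ell}\hat u(y)(-1)^{x\cdot y}$. Each coefficient has modulus at most $2^{-N}(1+\Theta)$, so $\sum_y|\hat u(y)|\le2\Theta$.

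For a unit vector $\psi$ put $v_S=\Pi_S\psi$, with $v_S=0$ if $|S|\ne k$. Let $\sigma=\sum_S\|v_S\|^2$ and $w(x)=\sum_S(-1)^{x\cdot S}v_S$. Then $\|w(0)\|\ge\langle\psi|w(0)\rangle=\sigma$ and $\sum_x\|w(x)\|^2=2^N\sigma$. Orthogonality of characters gives

$$
\sum_x(-1)^{|x|}u(|x|)\,\|w(x)\|^2=2^N\sum_{|y|\le\ell}\hat u(y)\sum_S\langle v_S|v_{S\triangle y^c}\rangle .
$$

The left side is at least $\sigma^2-\Theta\sigma$. On the right, $|y^c|\ge2r+1$, so every nonzero term involves two $k$-sets with $|S\setminus S'|>r$. Each inner sum therefore has modulus at most $\eta\sigma$. Thus $\sigma^2\le\Theta\sigma+2^{N+1}\Theta\eta\sigma$, which proves the claim. ∎

## C. Proof of Theorem 1

**Achievability.** We use two standard facts.

*Soft covering* [14]. Suppose $\pi=\sum_u\alpha_u\mu_u$ is the law of $Z$. There are codebooks of $2^{nI(Z;U)+o(n)}$ words $u^n(m)$, almost all with letter frequencies $\alpha_u+o(1)$, such that the average of the laws $\prod_i\mu_{u_i(m)}$ is within $o(1)$ of $\pi^{\otimes n}$ in total variation. If Bob picks $m$ with probability proportional to $\prod_i\mu_{u_i(m)}(z_i)$, then the law of $Z^n$ given $m$ is, on average, within $o(1)$ of that product.

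*Hashing* [15]. Independent copies of a state yield entanglement at the rate of its coherent information, using forward communication only.

Alice sends halves of maximally entangled states. Bob reads the flag and, in the noisy branch, measures whether he holds $|{\perp}\rangle$. The outcomes *delivered*, *copied* and *lost* have law $\pi=(g,1-\nu,b)$. They leave states with coherent information $\log d$, $0$ and $-\log d$.

Treat the copied positions as irrelevant to the distortion, as in Ref. [16]. With $D=D(f)$, put

$$
\mu_{\rm keep}=(\nu(1-D),\,1-\nu,\,\nu D),\qquad \mu_{\rm drop}=(\nu D,\,1-\nu,\,\nu(1-D)).
$$

Since $\nu D\le\min\{g,b\}$, we have $\pi=\alpha\mu_{\rm keep}+(1-\alpha)\mu_{\rm drop}$ for some $\alpha\in[0,1]$, and $\alpha\nu(1-2D)=g-\nu D$. Soft covering costs $I(Z;U)=f_*-\nu h(D)\le f$. Hashing the kept pairs gives the rate $\alpha\nu(1-2D)\log d=q(f)\log d$.

**Converse.** For $f\ge f_*$ the two-way capacity gives the bound. Otherwise $D(f)>0$. Suppose the key rate exceeds $q(f)\log d+\log6$, and choose $0<\delta<D(f)$ so that it also exceeds $(g-\nu\delta)\log d+\log6$.

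*Step 1: restriction to one type.* Expand the isometry as

$$
V^{\otimes n}=\sum_{S,J}\sqrt{\pi(S,J)}\;V_{S,J}.
$$

Here $V_{S,J}$ delivers the inputs in $S$, copies those in $J$ to Bob and Eve in the computational basis, and gives the rest to Eve. These isometries have orthogonal ranges. Eve has a record of $S$, but the sum over $J$ is coherent.

Run the purified protocol with $V_{S,J}$ in place of $V^{\otimes n}$, keeping the transcript in a register. The resulting vectors are orthonormal. Indeed, two runs are orthogonal just after the last use at which their patterns differ, and all later steps are the same isometry.

Write $k=|S|$, $j=|J|$ and $N=n-j$. Removing the types with $|k-gn|>n^{2/3}$ or $|N-\nu n|>n^{2/3}$ therefore changes the final vector by $o(1)$. Within one type, $\pi(S,J)\le1/\big(\binom nj\binom Nk\big)$. By (7) and the triangle inequality, $\sqrt F\le o(1)+\sum_{k,j}\sqrt{F_{k,j}}$ over the remaining types, where

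$$
F_{k,j}=\frac1{\binom nj\binom Nk}\sum_ta_t\Big\|W_t\sum_{|S|=k,\,|J|=j}V_{S,J}\psi_t\Big\|^2 . \tag{8}
$$

*Step 2: the patterns that one input can serve.* Fix $t$ and omit it from the notation. Let $r=\lfloor\delta N\rfloor$. For large $n$ we have $M\ge6^nd^{k-r}$.

Up to an isometry on the output, $WV_{S,J}$ equals

$$
X_{S,J}=\sum_y|y\rangle\langle y|_{A_J}\otimes W_{S,J,y},
$$

where each $W_{S,J,y}$ is a key test on $A_S$. Lemma 6, applied for each $y$, gives $\|X_{S,J}X_{S',J}^\dagger\|\le d^{|S\cap S'|}/M$.

Let $\Pi_{S,J}$ project onto the eigenvalues of $X_{S,J}^\dagger X_{S,J}$ above $3^{-n}$. Then $\Pi_{S,J}=Y_{S,J}X_{S,J}$ with $\|Y_{S,J}\|\le3^{n/2}$. So for $|S\setminus S'|>r$,

$$
\|\Pi_{S,J}\Pi_{S',J}\|\le3^nd^{k-r-1}/M\le2^{-n-1}.
$$

Lemma 7 on the $N$ positions outside $J$ gives $\sum_S\|\Pi_{S,J}\psi\|^2\le2\Theta$.

*Step 3: summation.* Since $W$ is a contraction and the $V_{S,J}$ have orthogonal ranges,

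$$
\Big\|W\sum_{S,J}V_{S,J}\Pi_{S,J}\psi\Big\|^2\le2\Theta\binom nj .
$$

Each vector $WV_{S,J}(1-\Pi_{S,J})\psi$ has norm at most $3^{-n/2}$. Those with different $S$ are orthogonal because of Eve's record. Their sum thus has squared norm at most

$$
\binom nk\binom{n-k}{j}^2\,3^{-n}\le\binom{n-k}{j}\le\binom nj .
$$

The squared norm in (8) is consequently at most $6\Theta\binom nj$. By (4),

$$
F_{k,j}\le\frac{6\,\Theta\,N_{\rm fb}}{\binom Nk}\le2^{\,n(f+\nu h(\delta)-f_*)+o(n)} .
$$

The exponent is negative because $\delta<D(f)$. There are polynomially many types, so $F\to0$. ∎

## D. Proof of Corollary 2

By (2), the inverse of $q_i$ on its increasing part is

$$
\phi_i(q)=(g_i-q)\log(g_i-q)+(b_i+q)\log(b_i+q)-g_i\log g_i-b_i\log b_i .
$$

While $q=q_2(f)$ increases from $g_2-b_2$ to $g_2$, the difference $q_2(f)-q_1(f)$ has the sign of $\phi_1(q)-\phi_2(q)$. This is positive at the left endpoint. Its derivative has the sign of

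$$
(b_1+q)(g_2-q)-(b_2+q)(g_1-q)=b_1g_2-b_2g_1-q\,(\nu_1-\nu_2).
$$

The hypotheses imply $b_1>b_2$, so $\nu_1>\nu_2$ and this expression decreases strictly. Hence, once $\phi_1-\phi_2$ reaches zero, it decreases strictly from there on.

After $q_2$ has reached $g_2$ it is constant, while $q_1$ increases strictly until it reaches $g_1>g_2$. So there is exactly one crossing. The statement about capacities follows from Theorem 1. ∎

## E. Proof of Theorem 3

Sufficiency of $f\ge h(\lambda)$ follows from Theorem 1. For the inequality, take protocols with $F\to1$ and $\log M\ge n(g-\varepsilon)\log d-o(n)$.

Let $\pi(S)$ be the probability that $S$ is the delivered set. Let $W_{t,S}$ and $\Lambda_{t,S}$ be the restrictions of $W_t$ and $\Lambda_t$ to that sector, and put $p_{t,S}=\langle\psi_t|\Lambda_{t,S}|\psi_t\rangle$. The pair $(t,S)$ has law $a_t\pi(S)p_{t,S}$. Call it *regular* if $p_{t,S}>0$ and

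$$
\|W_{t,S}\psi_t\|^2\ge\tfrac12p_{t,S},\qquad \operatorname{Tr}\Lambda_{t,S}\le n\,d^{|S|}p_{t,S},\qquad \big||S|-gn\big|\le n^{2/3}.
$$

A pair is regular with probability $1-o(1)$. For the first condition, the ratio $\|W_{t,S}\psi_t\|^2/p_{t,S}$ is at most one by (6) and has mean at least $F$ by (7). The second follows from Markov's inequality, since $\sum_ta_t\operatorname{Tr}\Lambda_{t,S}=d^{|S|}$.

*Rescaling the test.* Fix a regular pair with $|S|=k$, and omit the indices. Let $E$ project onto the eigenvalues of $\Lambda$ above $\tau=8np\,d^k/M$. Its rank is at most $M/8$. The operator $WE\Lambda^{-1/2}$ is a key test with $E$ in place of $\Lambda$, so (6) gives

$$
\|WE\psi\|^2\le\tfrac18\|\Lambda^{1/2}\psi\|^2=p/8 .
$$

By the triangle inequality, $\|W(1-E)\psi\|^2\ge p/8$. Therefore $\widetilde W_S=\tau^{-1/2}W(1-E)$ is a key test on $A_S$ with

$$
\|\widetilde W_S\psi_t\|^2\ge\beta:=\frac{M}{64\,n\,d^k}.
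$$

This bound does not depend on how unlikely Bob's messages were.

*Counting.* For fixed $t$ and $k$, let $\mathcal G$ be the family of regular sets of size $k$. Let $r$ be the least nonnegative integer with $d^{k-r}/M\le\beta/2$, so that $r\le2\varepsilon n+o(n)$. At most $B=2^{nh(4\varepsilon)+o(n)}$ sets $S'$ of size $k$ satisfy $|S\setminus S'|<r$.

The operator $\sum_{S\in\mathcal G}\widetilde W_S^\dagger\widetilde W_S$ has the same norm as the block matrix $[\widetilde W_S\widetilde W_{S'}^\dagger]$. Bounding that norm by row sums and using Lemma 6,

$$
|\mathcal G|\,\beta\le\max_{S\in\mathcal G}\sum_{S'\in\mathcal G}\|\widetilde W_S\widetilde W_{S'}^\dagger\|\le B+|\mathcal G|\,\beta/2 .
$$

Thus $|\mathcal G|\le2B/\beta$. Each regular set has $\pi(S)=2^{-nh(\lambda)+o(n)}$, and $p_{t,S}\le1$. Summing over $t$ with (4), and over $k$, gives

$$
1-o(1)\le2^{\,n(f-h(\lambda)+h(4\varepsilon)+\varepsilon\log d)+o(n)} .
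$$

The claim follows. ∎

## F. Proof of Theorem 4

**Noise-only feedback.** The protocol of Section C is noise-only when $c=1$, so only the converse is needed. Given $(t,S)$, the state before decoding is $\psi_t$, with $A_S$ held by Bob and $A_{S^c}$ by Eve. Let $K$ be Alice's measured key and put

$$
G_t(S)=I(K;A_S)-I(K;A_{S^c}).
$$

Fano's inequality and continuity of conditional entropy give $\log M\le\mathbb E\,G_T(S)+o(n)$.

Clearly $G_t(S^c)=-G_t(S)$. Adding $i$ to $S$ increases $G_t$ by $I(K;A_i|A_S)+I(K;A_i|A_{S^c\setminus i})$. This lies in $[0,2\log d]$, by strong subadditivity and by weak monotonicity applied for each value of $K$.

We use a sequential coupling as in Ref. [17]. Given $t$, draw independent uniform variables $\xi_i\in[0,1]$. Put $i\in S$ if $\xi_i\le g_i$, where $g_i$ is the probability of delivery given $t$ and the earlier flags. Put $i\in S_0$ if $\xi_i\le1/2$. The set $S_0$ is uniform, so $\mathbb E\,G_t(S_0)=0$. Therefore

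$$
\mathbb E\,G_T(S)\le2\,\mathbb E|S\setminus S_0|\log d=\sum_i\mathbb E\big[g_i-\min\{g_i,1-g_i\}\big]\log d .
$$

Here $\mathbb Eg_i=g$. By (5), $\sum_i\mathbb E\,h(g_i)=H(S|T)\ge n(h(\lambda)-f)-o(n)$. Concavity of $h$ shows that the average of $\min\{g_i,1-g_i\}$ is at least $D(f)-o(1)$. Hence $P_f^\circ\le q(f)\log d$.

**Strict improvement.** Fix $0<f<h(\lambda)$ and put $D=D(f)>0$. Run the protocol of Section C at feedback rate $f-\Delta$, with $0<\Delta\le f/2$. This loses at most $C\Delta$ ebits per use for a constant $C$, because $q$ is continuously differentiable on $[f/2,f]$.

The fraction of dropped pairs is bounded below, independently of $\Delta$. Up to vanishing error, they are independent Choi states of an erasure channel with delivery probability $D'=D(f-\Delta)\ge D$. Teleportation turns them into uses of that channel without feedback.

On each of $\Delta n$ blocks of $N$ such uses, Alice sends the second part of the pulse-position state

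$$
N^{-1/2}\sum_{i=1}^N|i\rangle\,|0\cdots0\,1_i\,0\cdots0\rangle .
$$

Bob measures whether his delivered set $S$ contains the excitation and reports one bit. Given $S$, he finds it with probability $|S|/N$, and the state is then maximally entangled of rank $|S|$.

Hashing the accepted blocks yields $\mathbb E[(|S|/N)\log|S|]\ge D'\log(ND')$ ebits per block, by convexity. Choose $N$ with $D\log(ND)>C$, and then $\Delta$ small enough that there are enough dropped pairs. The total rate exceeds $q(f)\log d$. ∎

## G. Proof of Theorem 5

In the noisy branch, the isometry maps $|v\rangle$ to $\sqrt{1-p}\,|0\rangle_B|v\rangle_E+\sqrt p\,|1\rangle_B\,\mathsf Z|v\rangle_E$, where $\mathsf Z$ is the phase flip. The noise record of one use is *delivered*, $e=0$ or $e=1$, with law $\pi=(1-\lambda,\lambda(1-p),\lambda p)$.

For $0<r<1/2$ put $\theta=2\sqrt{r(1-r)}$ and $w=(1-\theta,1-r,r)$. For a law $\mu=(\mu_{\rm del},\mu_0,\mu_1)$ define

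$$
\Gamma_r(\mu)=H(\mu)+\sum_z\mu_z\log w_z .
$$

The expression maximised in (3) is $\Gamma_r(\pi)$. Let

$$
\mu_{\rm keep}=(1-\theta,\theta/2,\theta/2),\qquad \mu_{\rm drop}=(0,1-r,r).
$$

Call $\mu$ *harmless* if $\mu_0=\mu_1$ or $\mu_{\rm del}=0$. In these two cases, $-\Gamma_r(\mu)$ is the relative entropy of $\mu$ with respect to $\mu_{\rm keep}$ or $\mu_{\rm drop}$, respectively. So $\Gamma_r\le0$ on harmless laws, with equality at $\mu_{\rm keep}$ and $\mu_{\rm drop}$.

**Achievability.** By the intermediate value theorem, some $\theta\in(0,\lambda)$ satisfies

$$
(\lambda-\theta)\sqrt{\frac{1+\theta}{1-\theta}}=\lambda(1-2p).
$$

For the corresponding $r$ and $\alpha=(1-\lambda)/(1-\theta)$, we have $\pi=\alpha\mu_{\rm keep}+(1-\alpha)\mu_{\rm drop}$. This decomposition has $I(Z;U)=\Gamma_r(\pi)$.

Alice sends halves of Bell pairs. Bob implements the soft-covering encoder with Kraus operators $\sum_z\sqrt{\Pr(m|z)}\,\Pi_z$, without measuring $z$ itself. Given $m$, the global state has amplitudes $\sqrt{\Pr(z|m)}$ on orthonormal vectors indexed by $z$. On average, it is therefore close to the product state with laws $\mu_{u_i(m)}$.

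Each kept pair is then a Choi state of $\mathcal N_{\theta,1/2}$, with coherent information $1-\theta$. Hashing gives the rate $\alpha(1-\theta)=1-\lambda$.

**Converse.** Alice may measure her shield at the end and announce the result. So we can take $\psi_t$ to be pure on $K_AA_1\cdots A_n$. Given $(t,S)$, the state before Bob's decoding is

$$
\sum_e\sqrt{\Pr(e|t,S)}\;|e\rangle\otimes\mathsf Z^e\psi_t ,
$$

where Bob holds $|e\rangle$ and $A_S$. Let $I_t(S)$ be its coherent information. Then $\log M\le\mathbb E\,I_T(S)+o(n)$.

Split $S^c$ into sets $C$ and $O$. Measure Eve's qubits in $O$ in the computational basis and give the result $X_O$ to Bob. This cannot decrease the coherent information, and $X_O$ has the same law as a measurement of $A_O$ in $\psi_t$.

Given $X_O$, the global state is pure. Bob's noise register is isometric to one holding only $e_C$, so his entropy is at most $|S|+H(e_C|t,S)$. Eve's state is a mixture of unitary conjugates of the state of $A_C$, so her entropy is at least that of $A_C$. Evaluating entropies of $A$ systems in $\psi_t$, we obtain

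$$
I_t(S)\le|S|+H(e_C|t,S)-H(A_C|X_O). \tag{9}
$$

For a second delivered set $S'$, measuring all of Eve's qubits gives $I_t(S')\le H(A_{S'}|X_{S'^c})$. Take $C=S'\setminus S$, so that $O\subseteq S'^c$. Then

$$
I_t(S')\le|S\cap S'|+H(A_C|X_O). \tag{10}
$$

Adding (9) and (10), and using subadditivity, removes all dependence on the code:

$$
I_t(S)+I_t(S')\le|S|+|S'|-\sum_{i\in S'\setminus S}\big(1-H(e_i|t,S)\big).
$$

Average over $S$ and $S'$, drawn independently given $t$. Let $\mu^{t,i}$ be the law of $Z_i$ given $t$. Concavity of $h$ yields

$$
2\log M\le2n(1-\lambda)-\sum_i\mathbb E\,\gamma(\mu^{T,i})+o(n),
$$

where

$$
\gamma(\mu)=\mu_{\rm del}(1-\mu_{\rm del})\Big[1-h\Big(\frac{\mu_1}{\mu_0+\mu_1}\Big)\Big]
$$

and $\gamma(1,0,0)=0$. At rate $1-\lambda$, the sum over $i$ is therefore $o(n)$.

The function $\gamma$ is continuous and nonnegative, and it vanishes exactly on harmless laws. By compactness, for every $r$ and every $\zeta>0$ there is a constant $C_\zeta$ with $\Gamma_r\le\zeta+C_\zeta\gamma$. Using (5), independence of the $Z_i$ and $\mathbb E\,\mu^{T,i}=\pi$,

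$$
\log N_{\rm fb}\ge\sum_iI(Z_i;T)=n\Gamma_r(\pi)-\sum_i\mathbb E\,\Gamma_r(\mu^{T,i})\ge n\big(\Gamma_r(\pi)-\zeta\big)-o(n).
$$

Hence $f\ge\Gamma_r(\pi)$ for every $r$. The protocol above attains this bound for one value of $r$, which is therefore a maximiser in (3). ∎
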